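# Gaussian networks on symmetric spaces of complex type: a comparison with electrical networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Gaussian network places a random point of a Riemannian manifold at each vertex of a graph. Its joint density is a product of Riemannian Gaussian densities, one for each edge. In Euclidean space, the mean squared distance between two of these points is determined by an effective resistance. This article shows that effective resistance still controls this distance, on every finite connected graph, when the manifold is a symmetric space of complex type. The main example is the space of $N\times N$ Hermitian positive-definite matrices. Suppose the edges carry heat kernels, or Gaussian densities with variance below an explicit threshold ($N\sigma^2<12$ for matrices). Then, for explicit edge resistances, the mean squared distance is at most that of a Brownian motion run for a time equal to the effective resistance. The same comparison holds for a family of spherical functions which includes the Schur polynomials, and the Iwasawa coordinates of the whole network satisfy Gaussian domination. Trees of heat kernels give equality. For Gaussian densities of arbitrary variance, the bound on mean squared distance holds with resistances enlarged by a factor which, for matrices, depends only on $N\sigma^2$. It follows that, for bounded variances, every transient graph carries Gibbs distributions with any prescribed barycentre. The proofs apply Hörmander's $L^2$ estimate on a product of Borel subgroups. They do not cover real or quaternion matrices.

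**keywords :** Gaussian distribution ; Symmetric space ; Markov random field ; Effective resistance ; Plurisubharmonic function ; Sigma model

## 1 Introduction

The least-squares adjustment of a network of measurements and the flow of current in an electrical network lead to the same linear equations. In probabilistic terms, let real variables $(x_v)$, indexed by the vertices of a graph, have density proportional to $\prod_{e=uv}\exp[-(x_u-x_v)^2/2\sigma_e^2]$, with one variable held fixed. Then the variance of $x_u-x_v$ is the effective resistance between $u$ and $v$, when each edge has resistance $\sigma_e^2$ [1].

Gaussian distributions on Riemannian manifolds were introduced by Pennec [2]. Their theory on symmetric spaces of non-positive curvature was developed in [3], and by Said, Mostajeran and Heuveline in [4]. The latter work computes the normalising factor on the space $\mathrm H(N)$ of Hermitian positive-definite matrices (see [5] for other spaces of complex type). It also studies the limit where $N$ grows with $N\sigma^2$ fixed, and investigates Bayesian inference, in which two Gaussian densities are multiplied together.

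Hierarchical models, and priors for images whose pixels are covariance matrices, multiply together many such densities. It is then natural to ask what remains of the electrical description.

Negative curvature makes this question difficult. Squared distances are geodesically convex, but volume grows exponentially and pushes the points apart. In the usual curvature criterion for concentration, a fixed negative Ricci term is added to the Hessian of the energy. At a constant configuration, this Hessian is a graph Laplacian, whose lowest eigenvalue tends to zero on large lattices. The criterion therefore fails, however small the variances are.

In physics, such networks are called non-linear sigma models. Spencer and Zirnbauer [6] bounded the moments of a model with values in the hyperbolic plane, on lattices of dimension at least three (see [7] for later work). They passed to horospherical coordinates, integrated out one coordinate exactly, and applied the Brascamp–Lieb inequality [8] to the other. They named the extension to higher rank as the primary open question. In higher rank, the coordinates to be integrated out generally form a non-commutative group, and the integral is no longer Gaussian. The other classical route to such bounds, reflection positivity [9], requires a highly symmetric graph.

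The present article treats all symmetric spaces of complex type, on arbitrary graphs. Its central inequality is
$$\mathbb E\,d^2(x_u,x_v)\le DR+|\rho|^2R^2 .$$
Here $D$ is the dimension, $\rho$ is the sum of the positive roots, and $R$ is the effective resistance between $u$ and $v$. The right-hand side is exactly the mean squared displacement of Brownian motion at time $R$. A heat kernel of time $t$ counts as a resistance $t$. On $\mathrm H(N)$, a Gaussian density with $N\sigma^2<12$ counts as a resistance $\sigma^2/(1-N\sigma^2/12)$. For Gaussian networks with unrestricted variances, the inequality holds with resistances $12\sigma^2e^{3N\sigma^2}$.

The proof follows [6] in using horospherical (Iwasawa) coordinates, but replaces the exact integration with complex analysis. The use of Hörmander's estimate as a variance inequality for invariant functions comes from Berndtsson's complex Prékopa theorem [10], and from its treatment by Cordero-Erausquelin [11] and by Berman and Berndtsson [12]. The plurisubharmonicity of convex bi-invariant functions is also known [13]. The step taken here is to apply these tools on a Borel subgroup. There, Schur's inequality for eigenvalues bounds the complex Hessian from below by the Dirichlet form of an ordinary electrical network.

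Section 2 states the comparison theorems, and Section 3 proves them. Section 4 deals with infinite graphs. The standard results used in the proofs are stated in Appendix A.

## 2 Gaussian networks and effective resistance

Paragraph 2.1 fixes the notation, and Paragraph 2.2 defines networks. Paragraph 2.3 states the two main results. Theorem 2.2 is a sharp comparison with Brownian motion. Theorem 2.3 removes the restriction on the variances, for second moments.

### 2.1 Spaces of complex type

Let $K$ be a compact connected Lie group, $G$ its complexification, and $M=G/K$, with origin $o$. The tangent space $\mathfrak p=i\mathfrak k$ carries an $\mathrm{Ad}(K)$-invariant scalar product, which is extended to a Hermitian product on $\mathfrak g$. Then $M$ is a symmetric space of non-positive curvature, said to be of complex type. It is the product of a Euclidean space and of irreducible spaces, for which $\mathfrak g$ is simple.

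Let $\mathfrak a\subset\mathfrak p$ be maximal Abelian, $\Delta_+\subset\mathfrak a$ the set of positive roots, $W$ the Weyl group, and $C$ the closed positive chamber. Write $\alpha(r)=\langle\alpha,r\rangle$. The dimension of $M$ is $D=\dim\mathfrak a+2|\Delta_+|$.

Each $g\in G$ can be written $g=ke^rk'$, with $k,k'\in K$ and a unique $r=r(g)\in C$. For $x=g\cdot o$ and $y=h\cdot o$, put $r(x,y)=r(g^{-1}h)$, so that $d(x,y)=|r(x,y)|$. Any function of $r$ will also be regarded as a function of $g$, or of $(x,y)$. Define
$$\rho=\sum_{\alpha\in\Delta_+}\alpha,\qquad \kappa=\frac13\max_{|r|=1}\sum_{\alpha\in\Delta_+}\alpha(r)^2,\qquad J(r)=\prod_{\alpha\in\Delta_+}\frac{\sinh\alpha(r)}{\alpha(r)} .$$
The volume density in normal coordinates is $J^2$. Brownian motion $(\beta_t)$, started at $o$ and generated by half the Laplacian, has transition density [14]
$$p_t=(2\pi t)^{-D/2}\,J(r)^{-1}\exp\left[-\frac{|r|^2}{2t}-\frac{t|\rho|^2}{2}\right].\tag{1}$$

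Let $\mathfrak n$ be the sum of the positive root spaces, and $N_+=\exp\mathfrak n$. Each $x\in M$ is uniquely of the form $ne^{a(x)}\cdot o$, with $n\in N_+$ and $a(x)\in\mathfrak a$. The vector $a(x)$ is the Iwasawa coordinate of $x$. It satisfies $|a(x)|\le d(o,x)$. The spherical functions are
$$\varphi_\mu(x)=\int_K e^{\langle\mu+\rho,\,a(k\cdot x)\rangle}\,dk\qquad\text{for }\mu\in\mathfrak a .\tag{2}$$

**Example :** for $M=\mathrm H(N)$, one has $G=\mathrm{GL}(N,\mathbb C)$ and $g\cdot o=gg^\dagger$. The eigenvalues of $x^{-1}y$ are $e^{2r_1},\ldots,e^{2r_N}$, and $|r|^2=4\sum r_k^2$, as in [4]. The roots are $r_k-r_l$, and
$$D=N^2,\qquad \kappa=N/12,\qquad |\rho|^2=(N^3-N)/12 .$$
The Schur polynomials in the eigenvalues of $x$, normalised to equal $1$ at the identity, are functions $\varphi_\mu$ with $\mu\in\rho+C$. ■

### 2.2 Networks

An *admissible energy* is a smooth $K$-bi-invariant function $F$ on $G$, such that $f(r)=F(e^r)$ is convex and even on $\mathfrak a$. For example, $|r|^2$, $\log J$ and $-\log p_t$ are admissible.

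Let $(V,E)$ be a finite connected graph, possibly with multiple edges. Choose a root $*\in V$ and an admissible energy $F_e$ for each edge. The corresponding *network* is the probability distribution
$$P(dx)\ \propto\ \exp\Big[-\sum_{e=uv}F_e(x_u,x_v)\Big]\prod_{v\ne *}\mathrm{vol}(dx_v),\qquad x_*=o .\tag{3}$$
It is a *Gaussian network* if $F_e=d^2/2\sigma_e^2$ for every $e$.

An edge is called *confining* if $F_e-d^2/2\sigma_e^2$ is admissible for some $\sigma_e>0$. It is always assumed that the confining edges connect all the vertices. The density (3) then has Gaussian tails.

The distribution $P$ is invariant under $K$, and under the geodesic symmetry at $o$. Since $G$ is unimodular, the law of a $G$-invariant function, such as $r(x_u,x_v)$, does not depend on the choice of root. Statements about $d(o,x_v)$ therefore apply to any pair of vertices.

For $\lambda:V\to\mathfrak a$, put
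$$A_\lambda=\sum_v\langle\lambda_v,a(x_v)\rangle .$$
Orient the edges, and write $\nabla_e\psi=\psi_v-\psi_u$ for $e=uv$. A *flow with source* $\lambda$ is a map $I:E\to\mathfrak a$, such that $\sum_v\langle\lambda_v,\psi_v\rangle=\sum_e\langle I_e,\nabla_e\psi\rangle$ for all $\psi:V\to\mathfrak a$ with $\psi_*=0$. Given resistances $t_e>0$, the Thomson and Dirichlet principles [1] express the quadratic form of the Green function as
$$\mathcal G(\lambda)=\min_I\sum_e t_e|I_e|^2=\sup_\psi\frac{\big(\sum_v\langle\lambda_v,\psi_v\rangle\big)^2}{\sum_e|\nabla_e\psi|^2/t_e}.\tag{4}$$
If $\lambda$ is supported at a single vertex $v$, then $\mathcal G(\lambda)=R|\lambda_v|^2$, where $R$ is the effective resistance between $v$ and $*$.

### 2.3 The comparison theorems

An edge is said to *admit the resistance* $t$ in either of the following cases.

(a) $e^{-F_e}=p_t\,e^{-F'}$, where $F'$ is admissible.

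(b) $M=\mathrm H(N)$ and $F_e(x,y)=\mathrm{tr}(x^{-1}y+y^{-1}x)/2t$.

Both kinds of edge are confining, with $\sigma_e^2=t$. The energy in (b) is the analogue for $\mathrm H(N)$ of the one studied in [6].

**Proposition 2.1.** *A Gaussian edge with $\kappa\sigma^2<1$ admits the resistance $t=\sigma^2/(1-\kappa\sigma^2)$.*

**Proof :** by (1), $F'=\kappa|r|^2/2-\log J(r)$, up to a constant. This is convex, because the second derivative of $\log(\sinh u/u)$ is at most $1/3$. ■

**Theorem 2.2.** *Let $M$ be of complex type, and assume each edge $e$ of the network (3) admits the resistance $t_e$. Then, for all $\lambda:V\to\mathfrak a$,*
$$\mathbb E\exp\big[A_\lambda-\mathbb EA_\lambda\big]\le\exp\big[\mathcal G(\lambda)/2\big].\tag{5}$$
*If $R$ is the effective resistance between a vertex $v$ and the root, then*
$$\mathbb E\,\varphi_\mu(x_v)\le\mathbb E\,\varphi_\mu(\beta_R)=e^{R(|\mu|^2-|\rho|^2)/2}\qquad\text{for all }\mu\in\rho+C,\tag{6}$$
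$$\mathbb E\,d^2(o,x_v)\le\mathbb E\,d^2(o,\beta_R)=DR+|\rho|^2R^2 .\tag{7}$$

**Remark :** if the graph is a tree and the weights $e^{-F_e}$ are the heat kernels $p_{t_e}$, then all three inequalities are equalities. The resistance in Proposition 2.1 is also optimal to second order, when $M$ is irreducible. Indeed, $J^2=1+\kappa|r|^2+O(|r|^4)$ and $|\rho|^2=\kappa D$ in this case. So, for a single Gaussian edge, both sides of (7) equal $D\sigma^2+2\kappa D\sigma^4+O(\sigma^6)$. ■

**Example :** on $\mathrm H(N)$, apply (6) to the complete symmetric polynomial of degree $N$. This polynomial is at least $\|x\|_{\rm op}^N$, and its value at the identity is $\binom{2N-1}{N}\le4^N$. Moreover, $|\mu|^2-|\rho|^2=2N^2-N$. Therefore,
$$\mathbb E\,\|x_v\|_{\rm op}^N\le\big(4e^{NR}\big)^N ,$$
and the same holds for $x_v^{-1}$. For a Gaussian network with the products $N\sigma_e^2<12$ fixed, $NR$ does not depend on $N$. The spectrum of $x_v$ then stays in a fixed compact subset of $(0,\infty)$, except with probability exponentially small in $N$. ■

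**Theorem 2.3.** *Let $M$ be of complex type, and consider a Gaussian network with arbitrary variances $\sigma_e^2$. Compute $\mathcal G$ and $R$ from the resistances*
$$t_e=12\,\sigma_e^2\,e^{36\kappa\sigma_e^2}.$$
*Then $\mathrm{Var}(A_\lambda)\le\mathcal G(\lambda)$ for all $\lambda$, and (7) holds.*

The exponential bounds (5) and (6) are not claimed in the setting of Theorem 2.3.

## 3 Proof of the comparison theorems

Paragraph 3.1 computes the complex Hessian of an edge energy. Paragraph 3.2 deduces the key variance inequality, Proposition 3.3. In this inequality, the resistance of each edge is multiplied by the expectation of
$$s(r)=\max_{\alpha\in\Delta_+}\frac{\sinh\alpha(r)}{\alpha(r)}$$
(with $s=1$ if $M$ is Euclidean). Paragraph 3.3 converts variances into distances. Theorem 2.2 is proved in Paragraph 3.4, where the factor $s$ is removed by subdividing the edges. Theorem 2.3 is proved in Paragraph 3.5, where this factor is bounded uniformly over all graphs.

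Note that $\sum_{\alpha\in\Delta_+}|\alpha(r)|\le|\rho||r|$. Consequently, $\log J$ is $|\rho|$-Lipschitz, and
$$s(r)\le J(r)\le e^{|\rho||r|}.\tag{8}$$

### 3.1 The Levi form of an edge

Let $F$ be a smooth real function on a complex manifold, and $\xi$ a tangent vector. The Levi form $L_F(\xi)$ is the Laplacian, at $z=0$, of $F$ along a holomorphic curve with initial velocity $\xi$. It is a Hermitian form in $\xi$.

A tangent vector to $G$ at $g=ke^rk'$ will be written
$$\dot g=ke^{r/2}Xe^{r/2}k',\qquad X\in\mathfrak g.\tag{9}$$
Put $\mathfrak h=\mathfrak a+i\mathfrak a$ and $T=\exp(i\mathfrak a)$. The first assertion of the following lemma is classical [13]. The computation is given because the lower bounds are needed.

**Lemma 3.1.** *If $F$ is admissible, then $L_F\ge0$. If $F=|r|^2/2$, then $L_F(\dot g)\ge|X|^2/s(r)$. If $F$ is the energy in case (b), then $L_F(\dot g)\ge|X|^2/t$.*

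**Proof :** by bi-invariance and continuity, assume $k=k'=1$ and $r$ is regular. Decompose $X=u+iu'+\sum_\alpha X_\alpha$, where $u,u'\in\mathfrak a$ and $\alpha$ runs over all the roots. It will be shown that
$$L_F(\dot g)=\nabla^2f(u,u)+\nabla^2f(u',u')+\sum_\alpha\frac{\langle\alpha,\nabla f(r)\rangle}{\sinh\alpha(r)}\,|X_\alpha|^2 .\tag{10}$$
The left-hand side is a Hermitian form in $X$, invariant under $\mathrm{Ad}(T)$. So $\mathfrak h$ and the root spaces are mutually orthogonal for this form.

For $X=u+iu'$ and $z=\tau+i\tau'$, one has $F(e^{r+zX})=f(r+\tau u-\tau'u')$. This gives the first two terms.

Next, let $X=E_\alpha$ be the standard nilpotent element in the copy of $\mathfrak{sl}(2,\mathbb C)$ attached to $\alpha$. Then $|E_\alpha|^2=2/|\alpha|^2$. Write $r=\alpha(r)\alpha/|\alpha|^2+r'$, where $\alpha(r')=0$. In the corresponding subgroup,
$$e^{r/2}e^{zE_\alpha}e^{r/2}=\begin{pmatrix}e^{\alpha(r)/2}&z\\0&e^{-\alpha(r)/2}\end{pmatrix}e^{r'} .$$
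The matrix has singular values $e^{\pm c/2}$, where $2\cosh c=2\cosh\alpha(r)+|z|^2$. The value of $F$ along this curve is therefore
$$f(r)+\frac{|z|^2\,\langle\alpha,\nabla f(r)\rangle}{2|\alpha|^2\sinh\alpha(r)}+O(|z|^4).$$
Taking the Laplacian proves (10).

If $f$ is convex, all the terms of (10) are non-negative, by (A1). If $f=|r|^2/2$, the coefficient of $|X_\alpha|^2$ is $\alpha(r)/\sinh\alpha(r)$. In case (b), $f=t^{-1}\sum_k\cosh 2r_k$. Its Hessian is at least $1/t$, and the coefficient for the root $r_k-r_l$ is $t^{-1}\cosh(r_k+r_l)$. ■

Let $B=N_+\exp\mathfrak h$ be the Borel subgroup. For $\mathrm H(N)$, it consists of the invertible upper triangular matrices, and the next lemma is Schur's inequality.

**Lemma 3.2.** *In (9), assume $g\in B$ and $\dot g$ is tangent to $B$. If $\zeta$ is the $\mathfrak h$-component of $g^{-1}\dot g$, then $|X|\ge|\zeta|$.*

**Proof :** one has $X=\mathrm{Ad}(e^{r/2}k')(g^{-1}\dot g)$. Write $e^{r/2}k'=k''b$, with $k''\in K$ and $b\in B$. The vector $\mathrm{Ad}(b)(g^{-1}\dot g)$ lies in $\zeta+\mathfrak n$, and $\mathfrak n$ is orthogonal to $\mathfrak h$. Finally, $\mathrm{Ad}(k'')$ is unitary. ■

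### 3.2 The variance inequality

For $\nu:V\to\mathfrak a$, let $P_\nu$ be the probability distribution proportional to $e^{A_\nu}P$. It also has Gaussian tails.

**Proposition 3.3.** *Let $I$ be a flow with source $\lambda$, supported on the confining edges. Then, for every $\nu$,*
$$\mathrm{Var}_\nu(A_\lambda)\le\sum_{e=uv}\sigma_e^2\;\mathbb E_\nu[s(x_u,x_v)]\;|I_e|^2 .\tag{11}$$
*For an edge of kind (b), with $\sigma_e^2=t_e$, the factor $\mathbb E_\nu[s]$ may be omitted.*

**Proof :** the aim is to apply Proposition A.1 on $\Omega=B^{V\setminus\{*\}}$, with the convention $b_*=1$. This is a Stein manifold, and its left Haar measure is the squared modulus of a left-invariant holomorphic volume form. Since $M=B/T$, the distribution $P_\nu$ lifts to the density proportional to $e^{-S}$, where
$$S=\sum_{e=uv}F_e(b_u^{-1}b_v)-A_\nu .$$

The compact group $\Gamma=T\times T^{V\setminus\{*\}}$ acts holomorphically on $\Omega$, by $b_v\mapsto h\,b_vh_v^{-1}$. It preserves the Haar measure, as well as $S$ and $A_\lambda$. A $\Gamma$-invariant holomorphic function is also invariant under the complexification of $\Gamma$. Now, $e^{-\tau\rho}ne^{\tau\rho}\to1$ as $\tau\to\infty$, for every $n\in N_+$. So every orbit of this complexification has the identity in its closure, and the function is constant.

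Let $\xi=(\dot b_v)$ be a tangent vector, and let $\zeta_v$ be the $\mathfrak h$-component of $b_v^{-1}\dot b_v$. The projection $B\to\exp\mathfrak h$ is a holomorphic homomorphism, and $a(b\cdot o)$ is the real part of its logarithm. This has three consequences. First, $A_\nu$ has zero Levi form. Second,
$$dA_\lambda(\xi)=\sum_v\langle\lambda_v,\mathrm{Re}\,\zeta_v\rangle=\sum_e\langle I_e,\mathrm{Re}\,\nabla_e\zeta\rangle .$$
Third, for $g=b_u^{-1}b_v$, the $\mathfrak h$-component of $g^{-1}\dot g$ is $\nabla_e\zeta$.

The map $(b_u,b_v)\mapsto b_u^{-1}b_v$ is holomorphic. Lemmas 3.1 and 3.2 therefore give
$$L_S(\xi)\ge\sum_{e=uv\ \text{confining}}\frac{|\nabla_e\zeta|^2}{\sigma_e^2\,s(x_u,x_v)},$$
where $s$ may be omitted for edges of kind (b).

The form $L_S$ is positive-definite. Indeed, if $L_S(\xi)=0$, Lemma 3.1 shows that $b_u^{-1}b_v$ has zero derivative on each confining edge. These edges connect every vertex to the root, so $\xi=0$.

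By the Cauchy–Schwarz inequality, $dA_\lambda(\xi)^2\le Q\,L_S(\xi)$, where $Q=\sum_e\sigma_e^2s(x_u,x_v)|I_e|^2$. Proposition A.1 now yields (11). ■

### 3.3 From variances to distances

Fix a vertex $v$. By (2) and the $K$-invariance of $P$,
$$\Lambda(\mu):=\log\mathbb E\,e^{\langle\mu+\rho,\,a(x_v)\rangle}=\log\mathbb E\,\varphi_\mu(x_v).$$
The Hessian of $\Lambda$ at $\mu$ is the covariance of $a(x_v)$ under $P_\nu$, where $\nu$ equals $\mu+\rho$ at $v$ and vanishes elsewhere.

**Lemma 3.4.** *The function $\Lambda$ is convex, even and $W$-invariant, with $\Lambda(\rho)=0$. Moreover,*
$$\mathbb E\,d^2(o,x_v)=\mathrm{tr}\,\nabla^2\Lambda(\rho)+|\nabla\Lambda(\rho)|^2+2\langle\eta,\nabla\Lambda(\rho)\rangle,\qquad\eta=\sum_{\alpha\in\Delta_+}\frac{\alpha}{\langle\alpha,\rho\rangle}.\tag{12}$$

**Proof :** convexity is clear. By (A2), $\varphi_\mu$ is $W$-invariant in $\mu$, and $\varphi_\rho=1$. The geodesic symmetry at $o$ exchanges $\varphi_\mu$ and $\varphi_{-\mu}$, so $\Lambda$ is even.

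Formula (A2) also shows that $\mu\mapsto\Pi(\mu)\varphi_\mu(x)$ is an eigenfunction of the Euclidean Laplacian of $\mathfrak a$, with eigenvalue $d^2(o,x)$. Taking expectations, $\mathbb E\,d^2(o,x_v)$ is the value at $\rho$ of $\Pi^{-1}\,\mathrm{tr}\,\nabla^2(\Pi e^\Lambda)$. Since $\Pi$ is harmonic and $\nabla\log\Pi(\rho)=\eta$, this is (12). ■

### 3.4 Proof of Theorem 2.2

The main step is to show that
$$\mathrm{Var}_\nu(A_\lambda)\le\mathcal G(\lambda)\qquad\text{for all }\lambda\text{ and }\nu.\tag{13}$$
Let $I$ be the minimising flow in (4). Replace each edge of kind (a), of weight $p_te^{-F'}$, by a path of $n$ edges of weight $p_\delta$, where $\delta=t/n$, together with a parallel edge of energy $F'$. By the semigroup property, the law of the original vertices under $P_\nu$ is unchanged. The edges of the path are confining, with $\sigma^2=\delta$. Send the flow $I_e$ along this path.

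By Proposition 3.3, it is enough to bound the expectation of $s$, on every edge of the path, by a quantity which tends to $1$ as $n\to\infty$.

Condition on the values $x,y$ at the ends of the path. Convolution of $K$-bi-invariant functions is commutative. Hence, for each of the $n$ edges, the conditional expectation of $s$ equals
$$\int_M s(x,z)\,p_\delta(x,z)\,\frac{p_{t-\delta}(z,y)}{p_t(x,y)}\,\mathrm{vol}(dz).\tag{14}$$
Use (1), the Lipschitz bound on $\log J$, and the inequality $d^2(z,y)\ge d^2(x,y)-2d(x,y)d(x,z)$. These give
$$\frac{p_{t-\delta}(z,y)}{p_t(x,y)}\le c_n\exp\Big[\big(d(x,y)/t+|\rho|\big)\,d(x,z)\Big],\qquad c_n=(1-1/n)^{-D/2}e^{\delta|\rho|^2/2}.$$
Pass to normal coordinates at $x$, and apply (8). Put $b=d(x,y)/t+3|\rho|$, and let $Z$ be a standard normal vector in $\mathbb R^D$. Then (14) is at most
$$c_n\,\mathbb E\,e^{b\sqrt\delta\,|Z|}\le c_n\exp\big[b\sqrt{\delta D}+\delta b^2/2\big],$$
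by Gaussian concentration. The right-hand side decreases to $1$. It is $P_\nu$-integrable for large $n$, because $P_\nu$ has Gaussian tails. Dominated convergence proves (13).

Inequality (5) follows by taking $\nu=\tau\lambda$ in (13), and integrating twice with respect to $\tau\in[0,1]$.

Next, (13) gives $0\le\nabla^2\Lambda\le R$ on all of $\mathfrak a$. Thus,
$$\Theta(\mu)=R|\mu|^2/2-\Lambda(\mu)$$
is convex, even and $W$-invariant. Let $\mu\in\rho+C$, let $w_0$ be the longest element of $W$, and put $\mu'=(\mu-w_0\mu)/2$. Then $\Theta(\mu')\le\Theta(\mu)$.

The vector $\mu'-\rho$ lies in $C$ and in the span of the roots. It is therefore a non-negative combination of positive roots. By (A1), $\Theta$ is non-decreasing along the segment from $\rho$ to $\mu'$. Hence $\Theta(\mu)\ge\Theta(\rho)=R|\rho|^2/2$, which is the bound in (6).

Finally, $\nabla\Lambda(0)=0$, so $|\nabla\Lambda(\rho)|\le R|\rho|$. Applying (A1) to $\Theta$ gives $\langle\alpha,\nabla\Lambda(\rho)\rangle\le R\langle\alpha,\rho\rangle$ for $\alpha\in\Delta_+$. By (12),
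$$\mathbb E\,d^2(o,x_v)\le R\dim\mathfrak a+R^2|\rho|^2+2R|\Delta_+|=DR+|\rho|^2R^2 .$$
When $x_v$ is replaced by $\beta_R$, (A2) gives $\Lambda(\mu)=R(|\mu|^2-|\rho|^2)/2$. This yields the equalities in (6) and (7). ■

**Remark :** inequality (6) controls all exponential moments of the distance. Let $\tau\ge1$, and let $\zeta\in\mathfrak a$ be orthogonal to the roots. By (A2), for $r\in C$,
$$\varphi_{\tau\rho+\zeta}(e^r\cdot o)\ge\tau^{-|\Delta_+|}\,e^{\langle(\tau-1)\rho+\zeta,\,r\rangle}.$$
On $C$, $\langle\rho,r\rangle$ equals $\sum_{\alpha\in\Delta_+}|\alpha(r)|$, which is a norm on the span of the roots. So $e^{b|r|}$ is bounded by a finite linear combination of these functions. Under the assumptions of Theorem 2.2, it follows that
$$\mathbb E\,e^{b\,d(o,x_v)}\le c(M,b,R_0)\qquad\text{whenever }R\le R_0 .\tag{15}$$
■

### 3.5 Proof of Theorem 2.3

A Gaussian network on a product of spaces consists of independent networks on the factors. The quantities $d^2$, $D$, $|\rho|^2$, $\mathrm{Var}(A_\lambda)$ and $\mathcal G(\lambda)$ are additive over the factors, while $\kappa$ is the largest of its values on them. Moreover, (4) increases with the resistances, and the Euclidean factor is covered by the classical theory. It is therefore enough to treat the case where $\mathfrak g$ is simple. This is assumed throughout the present paragraph.

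For $|\tau|\le1$, the energy
$$F^\tau=-\log\varphi_{\tau\rho}=\log J(r)-\log J(\tau r)$$
is admissible. Indeed, each root contributes a function of $u=\alpha(r)$ whose second derivative is $\tau^2/\sinh^2(\tau u)-1/\sinh^2u\ge0$.

In the next two lemmas, the network is a Gaussian network with one additional edge of energy $F^\tau$. Fix a Gaussian edge $e=uv$, of variance $\sigma^2$, and take $u$ as the root. The density of $x_v$ is then proportional to
$$\exp\big[-d^2(o,x)/2\sigma^2-\Phi(x)\big],$$
where $e^{-\Phi}$ is the integral, over the remaining vertices, of the weights of all edges other than $e$. The function $\Phi$ is $K$-invariant.

The first two derivatives of the edge energies grow at most linearly with distance. So $\Phi$ is $C^2$, and may be differentiated under the integral. The following lemma is an instance of the invariant Prékopa theorem of [12].

**Lemma 3.5.** *The function $r\mapsto\Phi(e^r\cdot o)$ is convex on $\mathfrak a$.*

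**Proof :** fix $r,r'\in\mathfrak a$. Let $S(z,g)$ be the total energy of the edges other than $e$, where $g_u=1$, $g_v=e^{r+zr'}$ and $g\in G^{V\setminus\{u,v\}}$. It depends on $z\in\mathbb C$ only through $q=\mathrm{Re}\,z$. By Lemma 3.1, its Levi form is non-negative in $(z,g)$, and positive-definite in $g$.

The Cauchy–Schwarz inequality for this form gives $d(\partial_qS)(\xi)^2\le(\partial_q^2S)\,L_S(\xi)$, for all $\xi$ tangent to the $g$ variables. Apply Proposition A.1 to the function $\partial_qS$, with $\Gamma=K^{V\setminus\{u,v\}}$ acting on the right. It yields
$$\partial_q^2\Phi=\mathbb E[\partial_q^2S]-\mathrm{Var}(\partial_qS)\ge0,$$
where the expectation and variance are taken over $g$. ■

**Lemma 3.6.** *One has $\mathbb E\,s(x_u,x_v)\le4e^{36\kappa\sigma^2}$.*

**Proof :** let $\theta$ be the highest root, and $\theta^\vee=2\theta/|\theta|^2$. The numbers $\alpha(\theta^\vee)$, for $\alpha\in\Delta_+$, are non-negative integers. Put
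$$n=\sum_{\alpha\in\Delta_+}\alpha(\theta^\vee)^2=12\kappa/|\theta|^2 .$$
At most $n$ of these integers are non-zero, and $2\langle\rho,\theta\rangle\le n|\theta|^2$.

Consider the irreducible representation with highest weight $n\theta$, and let $d_n$ be its dimension. By the Poincaré–Birkhoff–Witt theorem, it is spanned by ordered monomials in the $E_{-\alpha}$ with $\alpha(\theta^\vee)>0$, applied to the highest vector. Each factor lowers the eigenvalue of $\theta^\vee$ by at least $1$, and these eigenvalues lie in $[-2n,2n]$. Thus,
$$d_n\le\binom{5n}{n}\le16^n .$$

Let $\chi=\varphi_{\rho+2n\theta}$. By (A2) and Weyl's character formula, $\chi(e^r\cdot o)$ is the average of $e^{2\langle\omega,r\rangle}$ over the weights $\omega$ of this representation. Therefore, $\log\chi$ is convex in $r$ and vanishes at $0$. It follows that
$$\langle\nabla\chi,r\rangle\ge\chi\log\chi,\qquad s^{2n}\le e^{2n\theta(r)}\le d_n\,\chi .$$
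Also, $\chi$ is an eigenfunction of the Laplacian of $M$, with eigenvalue
$$c=4n\langle\rho,\theta\rangle+4n^2|\theta|^2\le6n^2|\theta|^2=72n\kappa .$$

By Lemma 3.5 and (A1), both $\nabla\chi$ and $\nabla\Phi$ belong to $C$ when $r\in C$. By (A3), their scalar product is non-negative. Integration by parts on $M$ gives
$$c\,\mathbb E\chi=\mathbb E\big\langle\nabla\chi,\ r/\sigma^2+\nabla\Phi\big\rangle\ge\sigma^{-2}\,\mathbb E[\chi\log\chi].$$
This is justified by a radial cutoff, since the middle integrand is non-negative and the density has Gaussian tails. Jensen's inequality yields $\log\mathbb E\chi\le\sigma^2c$. Finally,
$$\mathbb E\,s\le(d_n\,\mathbb E\chi)^{1/2n}\le4e^{36\kappa\sigma^2}.$$
■

It is now possible to complete the proof. Since $F^1=0$, Proposition 3.3 and Lemma 3.6 give $\mathrm{Var}(A_\lambda)\le\mathcal G(\lambda)/3$.

Return to the vertex $v$ and the function $\Lambda$ of Paragraph 3.3. Let $\mu=\tau\rho$, with $0\le\tau\le1$. The functions $s$ in (11) are $K$-invariant. By (2), their expectations under the weight $e^{\langle\mu+\rho,a(x_v)\rangle}$ are the same as under the weight $\varphi_{\tau\rho}(x_v)$. The latter weight adds an edge of energy $F^\tau$ between $v$ and the root, so Lemma 3.6 applies. Proposition 3.3 then gives
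$$0\le\nabla^2\Lambda(\tau\rho)\le R/3\qquad\text{for }0\le\tau\le1 .$$
Since $\nabla\Lambda(0)=0$, (12) implies
$$\mathbb E\,d^2(o,x_v)\le\big(\dim\mathfrak a+2|\rho||\eta|\big)R/3+|\rho|^2R^2/9 .$$

It remains to check that $|\rho||\eta|\le D$. Because $\Pi$ is harmonic, $|\eta|^2=\sum_{\alpha\in\Delta_+}|\alpha|^2/\langle\alpha,\rho\rangle^2$. By (A3),
$$|\eta|^2\le\frac{3\dim\mathfrak a}{|\theta|^2}\sum_{k\ge1}\frac1{k^2},\qquad 3\kappa\dim\mathfrak a=\sum_{\alpha\in\Delta_+}|\alpha|^2\le\frac{D|\theta|^2}{2}.$$
Hence $|\eta|^2\le\pi^2D/(12\kappa)\le D/\kappa$. Since $|\rho|^2=\kappa D$, the proof is complete. ■

## 4 Infinite networks

This section applies the comparison theorems to an infinite, connected, locally finite graph with Gaussian edges. The space $M$ is still of complex type. Paragraph 4.1 constructs Gibbs distributions with a prescribed barycentre. Below the variance threshold, it also gives a necessary and sufficient condition for uniformly bounded exponential moments. Paragraph 4.2 shows that, on a lattice and below the threshold, the barycentre can be estimated from a single realisation.

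### 4.1 Gibbs distributions

A *Gibbs distribution* is a probability distribution on $M^V$ with the following property. For each finite set of vertices, the conditional density given the other vertices is proportional to the product of the weights of the edges which meet that set.

Here, $\mathcal G(\lambda)$ denotes the supremum in (4), with $t_e=\sigma_e^2$, over finitely supported $\psi$. The corresponding effective resistance from $v$ to infinity is denoted $R_v$. The graph is transient when $R_v<\infty$.

**Proposition 4.1.** *Assume the graph is transient and $\sup_e\sigma_e<\infty$. For each $\bar x\in M$, there exists a Gibbs distribution $P_{\bar x}$, under which every $x_v$ has barycentre $\bar x$, and*
$$\mathbb E\,d^2(\bar x,x_v)\le cDR_v+c^2|\rho|^2R_v^2,\qquad c=12\sup_e e^{36\kappa\sigma_e^2}.$$

**Proof :** choose finite sets $V_n$ increasing to $V$, and set $x_v=o$ outside $V_n$. This is the network (3), with the complement of $V_n$ merged into the root. The effective resistance from $v$ to this root is at most $R_v$. So Theorem 2.3 gives the stated bound, uniformly in $n$.

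The finite-dimensional distributions are therefore tight. Let $P_o$ be a subsequential limit. It satisfies the bound, by Fatou's lemma. It is a Gibbs distribution, because each conditional density depends continuously on finitely many other vertices.

Under $P_o$, the law of $x_v$ is invariant under the geodesic symmetry at $o$. Its barycentre is unique, so it equals $o$. Define $P_{\bar x}$ as the image of $P_o$ under an element of $G$ which maps $o$ to $\bar x$. ■

Call a Gibbs distribution *regular* if $\sup_v\mathbb E\,e^{b\,d(o,x_v)}<\infty$ for every $b>0$.

**Proposition 4.2.** *Assume $\sup_e\kappa\sigma_e^2<1$ and $\sup_e\sigma_e<\infty$. A regular Gibbs distribution exists if and only if $\sup_vR_v<\infty$. In this case, $P_o$ is regular, and there exists $c>0$ such that, under $P_o$,*
$$c^{-1}\mathcal G(\lambda)\le\mathrm{Var}(A_\lambda)\le c\,\mathcal G(\lambda)\qquad\text{for all finitely supported }\lambda.\tag{16}$$

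**Proof :** the resistances of Proposition 2.1 are at most a constant times $\sigma_e^2$. If $\sup_vR_v<\infty$, then (15) and (13) hold uniformly on the sets $V_n$. Passing to the limit gives the regularity of $P_o$, and the upper bound in (16).

The rest is an argument of Mermin–Wagner type (compare [15]). Consider any regular Gibbs distribution, and any finitely supported $\psi:V\to\mathfrak a$. Let $Y$ be the vector field which generates the transformations $x_v\mapsto e^{\tau\psi_v}\cdot x_v$. It preserves volume, and $YA_\lambda=\sum_v\langle\lambda_v,\psi_v\rangle$.

Let $S$ be the energy of the edges which meet the support of $\psi$. Integration by parts gives $\mathbb E[YU]=\mathbb E[U\,YS]$, for each of $U=1$, $A_\lambda$ and $YS$. By the Cauchy–Schwarz inequality,
$$\Big(\sum_v\langle\lambda_v,\psi_v\rangle\Big)^2\le\mathrm{Var}(A_\lambda)\;\mathbb E[Y^2S].$$
Since $\mathfrak a$ is Abelian,
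$$Y^2S=\sum_{e=uv}\frac1{2\sigma_e^2}\,\frac{d^2}{d\tau^2}\Big|_{\tau=0}d^2\big(x_u,e^{\tau\nabla_e\psi}\cdot x_v\big).$$
Killing fields and their covariant derivatives grow at most exponentially with the distance from $o$. The gradient and Hessian of $d^2$ grow at most linearly. By regularity, $\mathbb E[Y^2S]\le c\sum_e|\nabla_e\psi|^2/\sigma_e^2$.

Taking the supremum over $\psi$ proves the lower bound in (16), for every regular Gibbs distribution. If $\lambda$ is a unit vector at a single vertex, this bound gives $R_v\le c\,\mathbb E\,d^2(o,x_v)$. So $\sup_vR_v<\infty$. ■

### 4.2 The empirical barycentre

**Proposition 4.3.** *Let the graph be $\mathbb Z^m$, with $m\ge3$, and let $\sigma_e=\sigma$, with $\kappa\sigma^2<1$. Let $\hat x_L$ be the empirical barycentre of the $x_v$, over a cube $V'$ of side $L$. Then, under $P_{\bar x}$,*
$$\mathbb E\,d^2(\bar x,\hat x_L)\le c\,L^{2-m},$$
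*where $c$ depends only on $M$, $m$ and $\sigma$. In particular, the distributions $P_{\bar x}$ are mutually singular.*

The rate $L^{2-m}$ is the same as in the Euclidean case.

**Proof :** take $\bar x=o$, work on a set $V_n\supset V'$, and write $d_v=d(o,x_v)$. Let $h$ be a smooth $1$-Lipschitz function on $M$, and $U=\sum_{w\in V'}h(x_w)$. Proposition A.1 will be applied on $G^{V_n}$, with $\Gamma=K^{V_n}$ and $S$ the total energy.

Write a tangent vector $\xi$ as $\dot g_v=Y_vg_v$, with $Y_v=0$ outside $V_n$. Since $\|\mathrm{Ad}(g)^{\pm1}\|\le e^{|\rho||r(g)|}$,
$$|dU(\xi)|\le\sum_{w\in V'}e^{|\rho|d_w}|Y_w| .$$
For $g=g_u^{-1}g_v$, the vector $X$ in (9) satisfies $\nabla_eY=\mathrm{Ad}(g_uke^{r/2})X$. Lemma 3.1 and (8) therefore give
$$L_S(\xi)\ge\sigma^{-2}\sum_{e=uv}e^{-4|\rho|(d_u+d_v)}|\nabla_eY|^2 .$$
Now, $Y_w=\sum_eI^w_e\,\nabla_eY$, where $I^w$ is the gradient of the Green function of $\mathbb Z^m$ with pole at $w$. Hence $dU(\xi)^2\le Q\,L_S(\xi)$, with
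$$Q=\sigma^2\sum_{e=uv}e^{4|\rho|(d_u+d_v)}\Big(\sum_{w\in V'}e^{|\rho|d_w}|I_e^w|\Big)^2 .$$
It is classical that $|I_e^w|\le c(1+|u-w|)^{1-m}$ [16]. By (15) and Hölder's inequality,
$$\mathrm{Var}(U)\le\mathbb E\,Q\le c\sum_e\Big(\sum_{w\in V'}|I_e^w|\Big)^2\le c\,L^{m+2}.$$

The coordinates of $\mathrm{Exp}_o^{-1}$ are $1$-Lipschitz, and they have mean zero by symmetry. The function minimised by the barycentre is $1$-strongly convex, so
$$d(o,\hat x_L)\le L^{-m}\Big|\sum_{w\in V'}\mathrm{Exp}_o^{-1}(x_w)\Big| .$$
This proves the bound uniformly in $n$, and hence under $P_o$. It follows that $\hat x_{2^k}\to\bar x$ almost surely under $P_{\bar x}$, which gives mutual singularity. ■

## A Standard results

### A.1 Roots and spherical functions

**(A1)** If $f$ is differentiable, convex and $W$-invariant on $\mathfrak a$, then $\nabla f(r)\in C$ for $r\in C$. Indeed, the restriction of $f$ to $r+\mathbb R\alpha$ is convex, and symmetric about the hyperplane $\alpha=0$.

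**(A2)** The polynomial $\Pi(\mu)=\prod_{\alpha\in\Delta_+}\langle\alpha,\mu\rangle$ is harmonic. On a space of complex type, Harish-Chandra's formula reads [17] (Chapter IV)
$$\varphi_\mu(e^r\cdot o)=\frac{\Pi(\rho)}{\Pi(\mu)}\;\frac{\sum_{w\in W}\det(w)\,e^{\langle w\mu,r\rangle}}{\prod_{\alpha\in\Delta_+}2\sinh\alpha(r)} .$$
In particular, $\varphi_{\tau\rho+\zeta}(e^r\cdot o)=e^{\langle\zeta,r\rangle}J(\tau r)/J(r)$ when $\zeta$ is orthogonal to the roots. The function $\varphi_\mu$ is an eigenfunction of the Laplacian of $M$, with eigenvalue $|\mu|^2-|\rho|^2$.

**(A3)** Assume $\mathfrak g$ is simple, with highest root $\theta$. Then $\sum_{\alpha\in\Delta_+}\alpha(r)^2=3\kappa|r|^2$, and any two vectors of $C$ have non-negative scalar product. Every root satisfies $|\theta|^2/3\le|\alpha|^2\le|\theta|^2$. For $\alpha\in\Delta_+$, the ratio $\langle\alpha,\rho\rangle/|\alpha|^2$ is a positive integer, the height of the coroot of $\alpha$. Each height occurs at most $\dim\mathfrak a$ times [18]. The Freudenthal–de Vries formula [19] reads $|\rho|^2=\kappa D$.

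### A.2 Hörmander's estimate

Let $\Omega$ be a Stein manifold, with a nowhere-vanishing holomorphic volume form $\omega$. Let $S$ be smooth, with positive-definite Levi form, and let $P$ be a probability distribution proportional to $e^{-S}|\omega|^2$.

Hörmander's theorem, applied to forms of top holomorphic degree, states the following [20] (Chapter VIII, Theorem 6.1). For each $\bar\partial$-closed $(0,1)$-form $\gamma$, there is a function $h$ with $\bar\partial h=\gamma$ and $\mathbb E|h|^2\le\mathbb E|\gamma|^2_S$, provided the right-hand side is finite. Here, $|\gamma|_S$ is the norm defined by the inverse of the matrix $(\partial^2S/\partial z_k\partial\bar z_l)$.

The next proposition is the form in which this estimate is used in [11, 12].

**Proposition A.1.** *Assume a compact group $\Gamma$ acts holomorphically on $\Omega$, preserves $P$, and has no non-constant invariant holomorphic functions. Let $U$ be a smooth, real, $\Gamma$-invariant function. Let $Q$ be a function such that $dU(\xi)^2\le Q\,L_S(\xi)$ for all tangent vectors $\xi$. Then $\mathrm{Var}(U)\le\mathbb E\,Q$.*

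**Proof :** the assumption on $Q$ means that $|\bar\partial U|_S^2\le Q$. Assume $\mathbb E\,Q<\infty$, and solve $\bar\partial h=\bar\partial U$ with $\mathbb E|h|^2\le\mathbb E\,Q$. Averaging $h$ over $\Gamma$ preserves the equation, and does not increase the norm. Then $U-h$ is holomorphic and invariant, so it is constant. Therefore, $\mathrm{Var}(U)\le\mathbb E|h|^2\le\mathbb E\,Q$. ■
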